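# A Randomized (2+ε)-Approximation for Consecutive Ones Column Deletion in Arbitrary Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of deleting a minimum-weight set of columns from a 0/1-matrix so that the remaining matrix has the Consecutive Ones Property (C1P). For every fixed $\varepsilon>0$ we give a randomized algorithm that runs in expected polynomial time and always returns a factor-$(2+\varepsilon)$ approximation. The matrix is arbitrary. Previously published guarantees need sparse rows or sparse columns, and none is better than 4. Any factor below 2 would carry over to Vertex Cover, so our factor is best possible up to $\varepsilon$, assuming the Unique Games Conjecture and NP $\ne$ ZPP. The proof represents the rows as near-minimum cuts of a fractional tour and combines this representation with a new rounding theorem for fractional packings of C1P submatrices.

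## 1 Introduction

A 0/1-matrix has the *Consecutive Ones Property (C1P)* if its columns can be arranged so that the 1's of each row form one block. The property can be tested in linear time [6]. Data from applications such as physical mapping [1] usually violates it, and one then wants to discard as little of the data as possible. This leads to the following problem.

Minimum Consecutive Ones Submatrix (Min-COS)

**Input:** An $m\times n$ 0/1-matrix $M$ with positive integer column weights.

**Task:** Find a set of columns of minimum weight whose deletion leaves a matrix with the C1P.

The version that maximizes the remaining weight is called Max-COS. An $(a,b)$-*matrix* has at most $a$ 1's per column and at most $b$ per row, where $*$ stands for no bound.

Hajiaghayi and Ganjali [13] and Tan and Zhang [22] proved NP-hardness for very sparse matrices. Dom, Guo, and Niedermeier [9, 10] refined Tucker's forbidden submatrix characterization [24] to approximate Min-COS with unit weights. They obtained the factor $\Delta+2$ on $(*,\Delta)$-matrices (6 if $\Delta=3$) and the factor 6 on $(2,*)$-matrices, and they proposed to study matrices without a bound on the rows. We know of no published constant factor for arbitrary matrices.

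On $(*,2)$-matrices, Min-COS asks to delete vertices from a graph until disjoint paths remain. For the closely related goal of reaching maximum degree two, Fujito [11] achieved the factor 2. The factor 2 is also known for Cluster Vertex Deletion [2] and for Feedback Vertex Set in tournaments [17]. Deleting rows instead of columns can be reduced to vertex deletion to interval graphs [19]; we do not treat that problem.

Our results are as follows.

1. For every fixed $\varepsilon>0$, weighted Min-COS on arbitrary matrices can be approximated within a factor of $2+\varepsilon$ in expected polynomial time (Theorem 5). The guarantee holds on every run. The same is true for the Circular Ones Property.
2. A factor $r$ for Min-COS, even on $(*,2)$-matrices with unit weights, gives a factor $r$ for Vertex Cover (Theorem 1, a standard reduction). Hence, assuming the Unique Games Conjecture and NP $\neq$ ZPP, the approximation threshold for such algorithms is exactly 2. This holds for arbitrary matrices and for $(*,\Delta)$-matrices with any $\Delta\ge2$.

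In [9] it is asserted that a factor $r$ for Min-COS yields a factor $r/2$ for Vertex Cover. Accordingly, a lower bound of 2.7212 is stated there, and 4 is suggested as the limit. Together with Theorem 5, that assertion would imply NP = ZPP. We do not use it.

Our algorithm starts from a fractional solution and removes the columns that are deleted to an extent of about $1/2$ or more. On the remaining columns, all rows are near-minimum cuts of one weighted graph. This allows exact optimization over C1P submatrices of bounded radius in a metric given by the fractional solution. After a few further deletions, the matrix decomposes into a tree of subproblems. In each subproblem we pack such submatrices fractionally and round the packing with a loss of 2. These losses do not accumulate along the tree.

Several techniques are borrowed. The link between the C1P and tours is classical [1], and our relaxation resembles that of the prize-collecting traveling salesman problem [5]. Dynamic programming over small cuts of a fractional tour was used by Zenklusen [25]. We also use balanced splitting of boundaries [21], small representatives for neighborhoods [4], shifting [3], and the round-or-cut method [8]. Our rounding builds on correlated sampling and exponential clocks [7, 16]. Its new feature is that the columns run their clocks at different speeds.

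## 2 Preliminaries

We identify a row with the set of columns in which it has a 1. An order of a column set $S$ is *valid* if $R\cap S$ is consecutive for every row $R$. A set with a valid order is *good*. Subsets of good sets are good. For a column set $V$ with weights $w$, a *solution* is a set $D\subseteq V$ such that $V\setminus D$ is good, and $\operatorname{opt}(V,w)$ is the minimum weight of a solution. We write $w(D)=\sum_{v\in D}w_v$ and $w\cdot x=\sum_v w_vx_v$.

A set *crosses* $Y$ if it has elements both in $Y$ and outside $Y$. A *private element* of a member of a set family is an element that lies in no other member.

**Observation 1.** *Let a column set $F$ be partitioned into $F_1,\dots,F_t$, and let $r_i\in F_i$. Suppose that every row meeting $F_i$ contains $F_i$ or meets no other part. Then $S\subseteq F$ is good iff all sets $S\cap F_i$ and the set $\{r_i : S\cap F_i\neq\emptyset\}$ are good.*

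*Proof.* Within $F$, a row meeting two parts is a union of parts. So the choice of the $r_i$ does not matter, and choosing them in $S$ shows necessity. For sufficiency, replace each $r_i$ in a valid order by a valid order of $S\cap F_i$. □

We use two standard tools.

**Small cuts** [14, 18]. For fixed $\alpha$, a graph with nonnegative edge weights and positive minimum cut has polynomially many cuts of weight at most $\alpha$ times the minimum. They can be listed in polynomial time.

**Ellipsoid method** [12]. Let a rational polyhedron be defined by inequalities of polynomial encoding length. Given a separation oracle, one can test it for emptiness and optimize over it in oracle-polynomial time. One can also find an optimal dual solution of polynomial support.

## 3 Hardness Results

**Theorem 1.** *A factor-$r$ approximation for* Min-COS *on $(*,2)$-matrices with unit weights yields a factor-$r$ approximation for* Vertex Cover.

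*Proof.* Attach two new leaves to every vertex of a graph $G$. Take the vertices of the resulting graph as columns and its edges as rows. A column set is good iff it induces disjoint paths. Hence every vertex cover of $G$ is a solution.

Conversely, given a solution, replace each new leaf in it by its neighbor. The result is no larger and is a vertex cover of $G$: an endpoint of an uncovered edge would have been kept together with three of its neighbors. □

Under the Unique Games Conjecture, every fixed factor below 2 is NP-hard for Vertex Cover [15], and hence for Min-COS. A recent preprint [20] announces this hardness of Vertex Cover without the conjecture.

## 4 Fractional Packings of C1P Submatrices

In this section, $X$ is a column set with nonnegative weights $\omega$, and $\mathcal R$ is a family of sets with union $X$ that satisfies two conditions:

- Each member of $\mathcal R$ is consecutive in every valid order of a subset of $X$.
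- Each row contains $X$, or its intersection with $X$ lies in a member of $\mathcal R$.

Two distinct columns are *adjacent* if a member of $\mathcal R$ contains both. Neighborhoods $N(v)$ and $N[v]=N(v)\cup\{v\}$, components, and independent sets refer to this graph.

**Observation 2.** *(a) If $S\subseteq X$ is good and $v\in S$, then $N(v)\cap S$ is covered by at most two members of $\mathcal R$ that contain $v$. (b) A subset of $X$ whose components are good is good.*

*Proof.* For (a), take the members through $v$ that reach furthest to the left and to the right in a valid order of $S$. For (b), concatenate valid orders of the components. □

Let $\mathcal C$ be a family of good subsets of $X$, called *pieces*. The *packing LP* has nonnegative variables $\lambda_C$ for $C\in\mathcal C$ and $\mu_{v,R}$ for $v\in R\in\mathcal R$. With $p_v=\sum_{C\ni v}\lambda_C$, it minimizes $\sum_v\omega_v(1-p_v)$ subject to

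$$\sum_{C:\,C\cap R\ne\emptyset}\lambda_C\le1\quad\text{for all }R\in\mathcal R,\tag{1}$$

$$\sum_{R\ni v}\mu_{v,R}\le 2p_v\quad\text{for all }v\in X,\tag{2}$$

$$\sum_{R\ni u,v}\mu_{v,R}\ge p_u+p_v-1\quad\text{for all }v\in X,\ u\in N(v).\tag{3}$$

If all components of a set $S$ are pieces, then the LP has value at most $\omega(X\setminus S)$. To see this, set $\lambda_C=1$ for these components, and for $v\in S$ set $\mu_{v,R}=1$ for the members given by Observation 2(a).

**Theorem 2.** *Given a feasible solution of the packing LP by its nonzero entries, one can sample in expected polynomial time a good set that contains each $v\in X$ with probability at least $2p_v-1$.*

*Proof.* Discard all columns with $p_v\le1/2$ from the graph and from the pieces. For the other columns put $y_v=2p_v-1$, and call $s_v=\sqrt{y_v}$ the *speed* of $v$.

Each piece $C$ rings at the points of an independent Poisson process of rate $\lambda_C$. Let $T_v$ be the first time at which a piece containing $v$ rings, and let $C(v)$ be this piece. Say that $u$ *precedes* $v$ if $T_u/s_u<T_v/s_v$.

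- A column $v$ is *blocked* if it is preceded by a neighbor $u$ with $T_u<T_v$.
- A column $v$ is *kept* if it is unblocked and is not preceded by an unblocked neighbor $u$ with $C(u)\neq C(v)$.

Ties between different pieces have probability zero. So adjacent kept columns have the same piece, and the kept set is good by Observation 2(b). Only the first ring of each piece matters, and in expectation polynomially many random bits decide all comparisons.

Fix a column $v$ and put $\sigma_u=s_u/s_v$. We bound the probability that $v$ is kept in four steps.

*Step 1: A sufficient event.* For a piece $C\ni v$ and $u\in N(v)$ let
$$M_C(u)=\max\{\sigma_{u'}:u'\in C\cap N[u]\}.$$
This is at least $\sigma_v=1$. For any piece $D$ define
$$a(D)=\max_{u\in D\cap N(v)}\min\{1,\sigma_u\},\qquad e(C,D)=\max_{u\in D\cap N(v)}\Big(\frac{\sigma_u}{M_C(u)}-1\Big)^{+},$$
where $t^+=\max\{t,0\}$ and an empty maximum is 0. Note that $e(C,C)=0$.

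Condition on $C(v)=C$ and $T_v=T$. Consider the event that no piece $D\not\ni v$ rings before time $a(D)T$ and no piece $D$ rings in $(T,(1+e(C,D))T]$. We claim that $v$ is kept in this event.

If a neighbor $u$ with $T_u<T$ preceded $v$, then $C(u)$ would avoid $v$ and ring before $\min\{1,\sigma_u\}T$. So $v$ is unblocked.

Now suppose that an unblocked neighbor $u$ with $C(u)\ne C$ precedes $v$. Then $T_u>T$, so $u\notin C$. Let $u'\in C\cap N(u)$ attain $M_C(u)$. We have $T_{u'}\le T<T_u$, and $u$ is unblocked, so $u'$ does not precede $u$. Hence $T<T_u\le T\sigma_u/M_C(u)$, which the event excludes. This proves the claim.

The event has conditional probability $\exp(-b(C)T)$, where
$$b(C)=\sum_{D\not\ni v}\lambda_D\,a(D)+\sum_D\lambda_D\,e(C,D).$$
The time $T_v$ is exponential with rate $p_v$ and independent of $C(v)$. By Jensen's inequality,
$$\Pr[v\text{ is kept}]\ \ge\ \sum_{C\ni v}\frac{\lambda_C}{p_v}\cdot\frac{p_v}{p_v+b(C)}\ \ge\ \frac{p_v}{p_v+\bar b},\qquad\text{where }\bar b=\sum_{C\ni v}\frac{\lambda_C}{p_v}\,b(C).\tag{4}$$

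*Step 2: Charging to the pieces that avoid $v$.* For $C\ni v$, scan the columns $u\in C\cap N(v)$ with $\sigma_u>1$ by nonincreasing speed, and greedily select an independent set $L(C)$. By Observation 2(a), $|L(C)|\le2$. Every scanned column is equal or adjacent to a member of $L(C)$ that is at least as fast. Therefore, for every piece $C'\ni v$,
$$e(C',C)\le\sum_{u\in L(C)\setminus C'}(\sigma_u-1).$$
For $u\in L(C)$ we have $p_u>p_v$. So the pieces containing $v$ but not $u$ have no more $\lambda$-weight than the pieces containing $u$ but not $v$. It follows that
$$\sum_{C'\ni v}\lambda_{C'}\,e(C',C)\le\sum_{D\not\ni v}\lambda_D\sum_{u\in L(C)\cap D}(\sigma_u-1).$$
Apply this to the terms of $\bar b$ in which both pieces contain $v$, after exchanging the names of the two pieces. We obtain
$$\bar b\le\sum_{C\ni v}\frac{\lambda_C}{p_v}\sum_{D\not\ni v}\lambda_D\Big[a(D)+e(C,D)+\sum_{u\in L(C)\cap D}(\sigma_u-1)\Big].\tag{5}$$

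*Step 3: Bounding the bracket.* Let $\beta(D)$ be the maximum $\sigma$-weight of an independent subset of $D\cap N(v)$. We show that the bracket in (5) is at most $\beta(D)$. Put $L=L(C)\cap D$.

Suppose that $e(C,D)=0$. If $L=\emptyset$, the bracket is $a(D)\le\beta(D)$. Otherwise it is at most $\sigma(L)\le\beta(D)$.

Suppose that $e(C,D)>0$, attained at $u$. Put $M=M_C(u)$ and $r=\sigma_u/M>1$. Then $u\notin C$ and $a(D)+e(C,D)=r$. Every neighbor of $u$ in $L$ has $\sigma$-value at most $M$. There are three cases.

- The column $u$ has at most one neighbor in $L$. Since $r+M-1\le rM=\sigma_u$, the bracket is at most the weight of the independent set $\{u\}\cup(L\setminus N(u))$.
- It has two neighbors in $L$, and $r\le2$. The bracket is $r+\sigma(L)-2\le\sigma(L)$.
- It has two neighbors in $L$, and $r>2$. The bracket is at most $r+2(M-1)\le rM=\sigma_u$.

Thus $\bar b\le\sum_{D\not\ni v}\lambda_D\beta(D)$.

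*Step 4: Using the constraints.* For $u\in N(v)$, the inequality of arithmetic and geometric means and (3) give
$$\sigma_u\le\frac{y_u+y_v}{2y_v}=\frac{p_u+p_v-1}{y_v}\le\frac1{y_v}\sum_{R\ni u,v}\mu_{v,R}.$$
An independent set meets each $R$ at most once, so
$$\beta(D)\le\frac1{y_v}\sum_{R\ni v,\ R\cap D\neq\emptyset}\mu_{v,R}.$$
For $R\ni v$, the pieces that meet $R$ and avoid $v$ have $\lambda$-weight at most $1-p_v$ by (1). With (2) we get $\bar b\le2p_v(1-p_v)/y_v$. By (4), $v$ is kept with probability at least $y_v/(y_v+2-2p_v)=y_v$. □

## 5 Matrices with a Majority Tour

To apply Theorem 2, we need a family of pieces that is rich enough and for which the packing LP can be solved. We construct one from a fractional tour that visits every column to an extent of more than one half. Throughout, $\delta\in(0,1/10]$ is a fixed rational, and
$$c=4/\delta^2,\qquad\rho=1/\delta+1.$$

**Definitions and Observations.** Let $V$ be a nonempty column set, and restrict all rows to $V$. The *convex sets* are $V$, the singletons, and the nonempty intersections of rows. They are consecutive in every valid order.

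Add a new point $\infty$ to $V$. For nonnegative weights $z$ on the edges of the complete graph on $V\cup\{\infty\}$ and for $Y\subseteq V$, let $f(Y)$ be half the weight of the edges leaving $Y$. The function $f$ is submodular. For disjoint $A,B\subseteq V$ we have $f(A\cup B)=f(A)+f(B)-z(A,B)$, where $z(A,B)$ is the weight of the edges between $A$ and $B$.

**Definition 1.** *The weights $z$ form a* fractional tour *for $x\in[0,1]^V$ if*
$$f(V)\le1,\qquad f(\{v\})=1-x_v\ \text{ for all }v,\qquad f(K)\le f(Y)\ \text{ for all convex }K\text{ and }K\subseteq Y\subseteq V.$$
*They form a* majority tour *if, in addition, $x_v\le1/2-\delta$ for all $v$.*

A valid order of a good set $S$, closed to a cycle through $\infty$, is a fractional tour for the incidence vector of $V\setminus S$. In this case $f(Y)$ counts the maximal blocks of the order that lie in $Y$. (For $|S|=1$ the edge has weight 2, and for $S=\emptyset$ we take $z=0$.)

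For the rest of this section we are given a rational majority tour and the list of convex sets. Thus $f(Y)\ge1/2+\delta$ for all nonempty $Y\subseteq V$, and $f(K)\le1$ for all convex $K$. Call a set $R$ *thin* if $f(R)\le1+\delta$.

**Lemma 1.** *If $R_1,\dots,R_t$ are thin, cross $Y$, and have private elements, then $t\le c\,f(Y)$.*

*Proof.* We first show that no column lies in more than $2/\delta$ of the sets. Suppose that $R_1,\dots,R_s$ have a common column, where $s\ge2$. Let $L_j$ be the set of columns in at least $j$ of these $s$ sets. The sets $L_2,\dots,L_s$ are nonempty. The sets $P_i=R_i\setminus L_2$ are nonempty and pairwise disjoint.

Uncrossing the sets $R_i\cap L_2$ yields the chain $L_2,L_2,L_3,\dots,L_s$. By submodularity,
$$\sum_{i\le s}f(R_i\cap L_2)\ge2f(L_2)+(s-2)(1/2+\delta).$$
Moreover, $\sum_{i\le s}z(P_i,R_i\cap L_2)\le2f(L_2)$. Hence
$$s(1+\delta)\ge\sum_{i\le s}\big(f(P_i)+f(R_i\cap L_2)-z(P_i,R_i\cap L_2)\big)\ge(s-1)(1+2\delta),$$
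which gives $s\le2/\delta$.

Next, each $R_i$ satisfies $z(R_i\cap Y,R_i\setminus Y)\ge(1+2\delta)-(1+\delta)=\delta$. Each edge leaving $Y$ is counted here for at most $2/\delta$ indices. So $t\delta\le(2/\delta)\cdot2f(Y)$. □

Let $K$ be convex. A column $v\in K$ is *inner* to $K$ if every convex set containing $v$ is comparable with $K$ under inclusion. The other columns of $K$ form the *boundary* $\partial K$.

If $|K|\ge2$, the *facets* of $K$ are its maximal proper convex subsets. They cover $K$. Join any two intersecting facets $R,R'$ by an edge of length
$$f(K)-f(R\cap R')\ge0.$$
Distances between facets of $K$ refer to this graph and may be infinite.

**Observation 3.** *(a) The union of the facets on a path of length at most $\delta$ is thin. (b) Let $K'\subsetneq K$ be convex and let $v$ be inner to $K'$. Then any two facets of $K$ containing $v$ have distance at most $f(K)-f(K')$.*

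*Proof.* For (a), let $U$ be the union of an initial part of the path that ends in $R$, and let $R'$ be the next facet. By submodularity and Definition 1,
$$f(U\cup R')-f(U)\le f(R')-f(U\cap R')\le f(K)-f(R\cap R').$$
For (b), a facet containing $v$ is comparable with $K'$. By maximality it contains $K'$. □

**Definition 2.** *A good set $S$ is* shallow *if every convex set $K$ with $|K|\ge2$ has a column $o\in K$ with the following property: each column of $S\cap K$ lies in a facet of $K$ at distance at most $\rho$ from a facet that meets $\partial K\cup\{o\}$.*

**Optimizing over Shallow Sets.** For a fixed valid order of a set $S$ and for $Y\subseteq V$, let $g(Y)$ be $f(Y)$ plus the number of maximal blocks of the order that lie in $Y$. Then $g$ is half the cut function of a weighted graph on $V\cup\{\infty\}$, and $g(K)\le2$ for convex $K$.

**Lemma 2.** *There is a constant $q\geq2$, depending only on $\delta$, such that every shallow set $S$ has a valid order with the following property. For every convex $K$ with $|K|\ge2$ there are sets $\emptyset=Z_0\subseteq Z_1\subseteq\dots\subseteq Z_l\subseteq K$ such that*

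1. *each $Z_j$ arises from $Z_{j-1}$ by adding a proper convex subset of $K$,*
2. *$S\cap K\subseteq Z_l$, and*
3. *$g(Z_j)\le q$ for all $j$.*

*Proof.* *The sets.* Fix $K$, take $o$ from Definition 2, and put $A=\partial K\cup\{o\}$. Cover $\partial K$ by a minimal family of convex sets that are incomparable with $K$. They cross $K$ and have private elements, so there are at most $c$ of them by Lemma 1. Thus $A$ is a union of at most $c+1$ proper convex subsets of $K$. We add these first.

Then we add all facets at distance at most $\rho$ from the facets meeting $A$, in the order in which Dijkstra's algorithm settles them. This gives properties 1 and 2.

*Bounding $f(Z_j)$.* Let $B_i$ be the union of $A$ and all facets at distance less than $i\delta$, so $B_0=A$. Suppose that the last facet added to $Z_j$ has distance in $[i\delta,(i+1)\delta)$.

For each facet in this range that has been added so far, take its path in the shortest-path forest. Consider the union of the facets of distance at least $i\delta$ on this path. This union lies in $Z_j$, meets $B_i$, and is thin by Observation 3(a). Choose a minimal family of such unions that covers $Z_j\setminus B_i$. By Lemma 1 it has at most $c\,f(B_i)$ members. So $f(Z_j)\le(1+2c)f(B_i)$. By induction on $i$, all $j$ satisfy
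$$f(Z_j)\le q_0:=(c+1)(1+2c)^{\rho/\delta+1}.$$

*The order.* The *$K$-components* are the components of $S\cap K$, where two columns are adjacent if they share a facet of $K$. In any valid order, they partition the block $S\cap K$ into blocks. Call all but the first and the last of them *middle*. A convex set that meets a middle component either contains $K$ or meets $S$ only in that component. So the middle components can be permuted freely.

Start with any valid order and process the convex sets $K$ by nonincreasing size. For each $K$, sort the middle components by the least $j$ for which they meet $Z_j$. A later step, for a set $K'$, changes only the relative order of columns in $K'$. Since $K\not\subseteq K'$, the set $K'$ meets at most one $K$-component. So the order of the $K$-components is preserved.

*Bounding the number of blocks.* Fix $K$ and $j$. A *break* is a pair of consecutive columns of $S\cap K$ of which exactly one lies in $Z_j$. A break inside a $K$-component is contained in a facet, and this facet crosses $Z_j$.

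Choose a minimal family of facets such that each break inside a component is contained in one of them. Each of these facets contains a break that no other contains. So, if we number their blocks in $S$ from left to right, then blocks with numbers of the same parity are disjoint. By Lemma 1, the family has at most $2cq_0$ members.

Let $R$ be one of them. It is not among the facets added to $Z_j$. By maximality, every added facet that meets $R$ crosses $R$. Lemma 1 shows that at most $c$ of the added facets cover the same part of $R$ as all of them do. Taking $A$ into account, $Z_j\cap R$ is a union of at most $2c+1$ convex sets. Hence $R$ contains at most $4c+2$ breaks.

So there are at most $q_1=2cq_0(4c+2)$ breaks inside components, and at most $q_1$ components cross $Z_j$. Among the middle components, those meeting $Z_j$ come first. Therefore at most $2q_1+3$ breaks lie between components. The constant $q=q_0+3q_1+4$ gives property 3. □

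Put $q^*=3q+2$.

**Lemma 3.** *Order a shallow set $S$ as in Lemma 2. Let $Y\subseteq V$ meet $S$ and satisfy $|Y|\ge2$ and $g(Y)\le q^*$. Then $Y$ has a partition into two nonempty parts, each of which has $g$-value at most $q^*$ or is disjoint from $S$.*

*Proof.* If $g(Y)\le3q$, split off a single column. So assume $g(Y)>3q$. For $Z\subseteq V$, let $\nu(Z)$ be half the weight of the edges from $Y\cap Z$ to the outside of $Y$ in the graph that defines $g$. Then $\nu$ is additive, $\nu(V)=g(Y)$, and
$$g(Y\cap Z)\le\nu(Z)+g(Z),\qquad g(Y\setminus Z)\le\nu(V\setminus Z)+g(Z).$$

Call $Z$ *light* if $\nu(Z)<q$ and *heavy* if $\nu(V\setminus Z)<q$. If some $Z$ with $g(Z)\le q$ is neither, then $Y\cap Z$ and $Y\setminus Z$ form the required partition. So assume that every such $Z$ is light or heavy.

The set $V$ is heavy. Let $K$ be a minimal heavy convex set. Heavy sets have $\nu>2q$ and singletons have $\nu\le2$, so $|K|\ge2$. All proper convex subsets of $K$ are light. A union of two light sets is not heavy, so by induction all sets $Z_j$ of Lemma 2 are light.

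Put $Z=K\setminus Z_l$. Then $Z\cap S=\emptyset$, $\nu(V\setminus Z)<2q$, and $g(Z)\le q+2$. Hence $Y\cap Z$ is nonempty and disjoint from $S$, while $Y\setminus Z$ is nonempty and has $g$-value at most $q^*$. □

**Theorem 3.** *Given a majority tour, there is a family $\mathcal C^*$ of good sets that contains all nonempty shallow sets and has the following property. For any nonempty $X\subseteq V$ and rationals $\alpha_v$ for $v\in X$ and $\gamma_R$ for convex $R$, the* profit
$$\sum_{v\in C}\alpha_v-\sum_{R:\,R\cap C\neq\emptyset}\gamma_R$$
*can be maximized over all $C\in\mathcal C^*$ with $C\subseteq X$ in polynomial time.*

*Proof.* Let $\mathcal Y$ be the family of nonempty sets $Y\subseteq V$ with $f(Y)\le q^*$. These are cuts within a factor $2q^*$ of the minimum, so $\mathcal Y$ can be listed in polynomial time.

A *configuration* is a set $Y\in\mathcal Y$ together with at most $q^*$ nonempty sequences of columns of $Y$, in which no column occurs twice. Configurations are *derived* by two rules.

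- For each $v$, the set $\{v\}$ with the sequence $(v)$ is derived.
- Take one derived configuration, or two with disjoint sets. Choose a strictly larger $Y\in\mathcal Y$ containing their sets, and concatenate some of their sequences so that at most $q^*$ remain.

A convex set is *used* if it contains a column of some sequence. The *surplus* of a configuration is the sum, over all used convex sets, of their number of maximal blocks in the sequences minus one. A single sequence is a valid order iff its surplus is zero.

Let $\mathcal C^*$ consist of the column sets of the sequences that form, with $Y=V$, a derived configuration with one sequence and surplus zero. These sets are good.

Let $S\ne\emptyset$ be shallow and ordered as in Lemma 2. By Lemma 3 and induction on $|Y|$, every $Y$ with $g(Y)\le q^*$ that meets $S$ is derived together with the maximal blocks of the order in $Y$. Taking $Y=V$ shows $S\in\mathcal C^*$.

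The *signature* of a configuration consists of $Y$, the first and last column of each sequence, the surplus, and the family $U$ of used convex sets that cross $Y$. To count the possible families $U$, choose a minimal set of columns of the sequences that meets every member of $U$. Each chosen column lies in a member of $U$ that contains no other chosen column. By Lemma 1, at most $cq^*$ columns are chosen. Together with $Y$ they determine $U$. So there are polynomially many signatures.

The signatures determine the effect of a derivation step. When two configurations with families $U_1,U_2$ are combined, the convex sets used by both are exactly those in $U_1\cap U_2$. So the surpluses add up with the correction $+|U_1\cap U_2|$, and the profits add up with the correction $+\sum_{R\in U_1\cap U_2}\gamma_R$. The new family consists of the old members that cross the new set $Y$. A concatenation that makes $u$ and $v$ consecutive lowers the surplus by the number of convex sets containing both.

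It therefore suffices to start from the columns of $X$, process $\mathcal Y$ by increasing size, and store one most profitable configuration for each signature. □

**Decomposing the Matrix.** An optimal good set need not be shallow. We now separate the parts of convex sets that are far from their boundaries.

The *depth* of a facet of $K$ is its distance from the facets meeting $\partial K$. It is infinite if $\partial K=\emptyset$. For $\theta\in[0,1/\delta]$, let $H$ be the set of columns that, for some convex $K$, lie both in a facet of $K$ of depth at most $\theta$ and in one of depth greater than $\theta$.

**Lemma 4.** *One can find in polynomial time a value $\theta$ with $w(H)\le\delta\,w\cdot x$.*

*Proof.* Choose $\theta$ uniformly at random and fix $v$. If $v\in\partial K$, then all facets of $K$ containing $v$ have depth 0. So only the sets to which $v$ is inner can put $v$ into $H$. They form a chain $V=K_0\supsetneq\dots\supsetneq K_t=\{v\}$. By Observation 3(b),
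$$\Pr[v\in H]\le\delta\sum_{i<t}\big(f(K_i)-f(K_{i+1})\big)\le\delta x_v.$$
The set $H$ changes only when $\theta$ passes the depth of a facet, so all possibilities can be tried. □

Fix this $\theta$. For convex $K$ with $|K|\ge2$, let $F_K$ be the set of columns outside $H$ that lie in a facet of $K$ of depth greater than $\theta$. Let $F_{\{v\}}=\{v\}\setminus H$. Note that $F_V=V\setminus H$.

Every $v\in F_K$ is inner to $K$. So for $v\notin H$, the sets $K$ with $v\in F_K$ form a chain from $V$ down to $\{v\}$. If $v\in F_K$ and $|K|\ge2$, let $K(v)$ be the next set below $K$ in this chain. The sets $K(v)$ are the *children* of $K$.

**Lemma 5.** *(a) If a convex set $R$ meets $F_K$, then $R\supseteq K$ or $R\setminus H\subseteq F_K$.*

*(b) If $|K|\ge2$, the sets $F_{K'}$ of the children $K'$ of $K$ partition $F_K$. For every convex $K''\subsetneq K$, the set $F_{K''}$ meets at most one part.*

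*Proof.* (a) Let $v\in R\cap F_K$ and $R\not\supseteq K$. As $v$ is inner to $K$, the set $R$ lies in a facet of $K$. This facet has depth greater than $\theta$, because $v\in F_K$ and $v\notin H$.

(b) Let $K''\subsetneq K$ and $v\in F_{K''}\cap F_K$. Then $K''\subseteq K(v)$, and (a) gives
$$F_{K''}\subseteq F_{K(v)}\subseteq F_K.$$
In particular, if $u\in F_{K(v)}$, then $K(v)\subseteq K(u)$ and $v\in F_{K(v)}\subseteq F_{K(u)}$. The latter implies $K(u)\subseteq K(v)$, so $K(u)=K(v)$. Both claims follow. □

Thus the convex sets $K$ with $F_K\neq\emptyset$ form a tree whose leaves are singletons. For a non-leaf $K$, choose a representative $r\in F_{K'}$ for each child $K'$, and put
$$\ell(r)=f(K)-f(K')\in[0,1].$$
Let $X_K$ be the set of these representatives. The set $X_K$ and the facets of $K$, restricted to $X_K$, satisfy the conditions of Sect. 4.

**Lemma 6.** *Let $\omega$ be nonnegative weights on $X_K$. From any good set $S\subseteq X_K$ one can remove columns of weight at most $\delta\,\omega\cdot\ell$ so that all remaining components are shallow.*

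*Proof.* Treat the components of $S$ separately. Take a valid order of a component, with first column $v_1$. Let $h(v)$ be the minimum, over all paths from $v_1$ to $v$ in the component, of the total $\ell$-value of the columns other than $v$. For adjacent $u,v$ we have $h(v)\le h(u)+\ell(u)$.

Place a randomly shifted grid of spacing $1/\delta$ on the real line. Remove $v$ if $(h(v),h(v)+\ell(v)]$ contains a grid point. This has probability $\delta\ell(v)$, so some shift meets the weight bound. On each remaining component $C$, the values of $h$ lie in one cell of the grid. We check Definition 2 for $C$. Every convex set $K''$ that meets $C$ is comparable with $K$.

*Case 1: $K''=K$.* Let $o$ be the first column of $C$ in the order, and let $v\in C$. A shortest path from $v_1$ to $v$ visits $o$ or jumps over it. Facets are consecutive, so the path has a column $u$ that shares a facet with $o$. By Observation 3(b), following the path from $u$ leads from this facet to one containing $v$ within distance
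$$h(v)-h(u)\le h(v)-h(o)+1\le\rho.$$

*Case 2: $K''\supsetneq K$.* Then $C$ lies in a single facet of $K''$, and any $o\in C$ will do.

*Case 3: $K''\subsetneq K$.* The columns of $C\cap K''$ outside $F_{K''}$ lie in facets of depth at most $\theta\le\rho$. By Lemma 5(b), at most one column of $C$ lies in $F_{K''}$. Take it as $o$ if it exists. □

We can now state the algorithmic result of this section.

**Theorem 4.** *For fixed $\delta$, given the convex sets and a majority tour for $x$, one can find in expected polynomial time a solution of weight at most*
$$(2+\delta)\operatorname{opt}(V,w)+4\delta\,w\cdot x.$$

*Proof.* Delete $H$. We compute good sets $I_K\subseteq F_K$ from the leaves of the tree upwards, starting with $I_{\{v\}}=\{v\}$.

At a non-leaf $K$, give the representative $r$ of each child $K'$ the weight $\omega_r=w(I_{K'})$. Consider the packing LP on $X_K$ whose pieces are the members of $\mathcal C^*$ contained in $X_K$. It has polynomially many constraints. Separating the dual constraints of the variables $\lambda_C$ is the problem solved in Theorem 3. So we obtain an optimal solution of polynomial support. By Lemma 6, its value satisfies
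$$\mathrm{LP}_K\le\operatorname{opt}(X_K,\omega)+\delta\sum_{r\in X_K}\omega_r\ell(r).\tag{6}$$

Theorem 2 gives a good set $J\subseteq X_K$ with $\mathbb E[\omega(X_K\setminus J)]\le2\,\mathrm{LP}_K$. Sample until $\omega(X_K\setminus J)\le(2+\delta)\mathrm{LP}_K$. By Markov's inequality, this takes $O(1/\delta)$ trials in expectation.

Let $I_K$ be the union of the sets $I_{K'}$ whose representatives lie in $J$. It is good by Observation 1, which applies by Lemma 5. The weight lost at $K$ is $\omega(X_K\setminus J)$. So the final solution has weight at most
$$w(H)+(2+\delta)\sum_K\mathrm{LP}_K.$$

It remains to sum (6) over the non-leaves. Let $W_K$ be the maximum weight of a good subset of $F_K$. If the representatives had the weights $W_{K'}$, then by Observation 1 an optimal solution on $X_K$ would have weight $\sum_{K'}W_{K'}-W_K$. Since $w(I_{K'})\le W_{K'}$,
$$\operatorname{opt}(X_K,\omega)\le\sum_{K'\text{ child of }K}W_{K'}-W_K.$$
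Over the tree, these bounds telescope to $w(V\setminus H)-W_V\le\operatorname{opt}(V,w)$.

The sums $\sum_r\omega_r\ell(r)$ telescope as well. Along its chain, a column $v$ contributes at most $w_v\big(f(V)-f(\{v\})\big)\le w_vx_v$. With Lemma 4, the solution has weight at most
$$\delta\,w\cdot x+(2+\delta)\big(\operatorname{opt}(V,w)+\delta\,w\cdot x\big),$$
which is within the claimed bound. □

## 6 Arbitrary Matrices

**Lemma 7.** *Fix $\delta$. Given a column set $V$ and a rational vector $x\in[0,1/2-\delta]^V$, one can find in expected polynomial time either*

1. *a solution of weight at most $(2+5\delta)\,w\cdot x$, or*
2. *a linear inequality that is violated by $x$ and satisfied by the incidence vectors of all solutions.*

*The encoding length of the inequality is polynomial in the size of the weighted matrix alone.*

*Proof.* We may assume $V\ne\emptyset$. First search for rows $R_1,\dots,R_4$ and columns $u_1,\dots,u_4\in V$ such that $u_i\in R_j$ iff $i\neq j$. No three of these columns form a good set. So every solution contains at least two of them, while their $x$-values sum to less than 2. This is the second outcome.

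If there are no such rows and columns, then every intersection of rows is an intersection of at most three rows. Indeed, in a minimal representation each row misses a column that all the other rows contain. So we can list the convex sets.

Next test whether $x$ has a fractional tour. The constraints $f(K)\le f(Y)$ say that $z$ supports a flow of value $2f(K)$ from $K$ to $\infty$. So this is a linear system of polynomial size, and $x$ occurs only on its right-hand side. The system is feasible for the incidence vector of every solution. If it is infeasible for $x$, then an extreme Farkas certificate gives the second outcome.

Otherwise we have a majority tour and apply Theorem 4. If the resulting solution has weight at most $(2+5\delta)\,w\cdot x$, we return it. If not, Theorem 4 implies $\operatorname{opt}(V,w)>w\cdot x$. Then every solution has weight at least $\lfloor w\cdot x\rfloor+1$, and $x$ violates this inequality. □

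**Theorem 5.** *For every fixed $\varepsilon>0$ there is a randomized algorithm for weighted* Min-COS *on arbitrary 0/1-matrices that runs in expected polynomial time and always returns a factor-$(2+\varepsilon)$ approximation.*

*Proof.* Choose a positive rational $\delta\le\min\{\varepsilon/5,1/10\}$. For an integer $B\ge0$, let $P_B$ be the convex hull of the incidence vectors of all solutions of weight at most $B$. Run the ellipsoid method to test whether $P_B$ is empty.

A query point $x$ is separated at once unless $x\in[0,1]^n$ and $w\cdot x\le B$. In the latter case, apply Lemma 7 to $V=\{v:x_v\le1/2-\delta\}$.

If the lemma returns an inequality, then this inequality separates $x$ from $P_B$, because solutions for the whole matrix restrict to solutions for $V$. If it returns a solution, add all columns outside $V$ and stop. Each added column $v$ has weight at most $w_vx_v/(1/2-\delta)\le(2+5\delta)w_vx_v$. So the total weight is at most $(2+\varepsilon)B$.

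After polynomially many queries, we have either found a solution of weight at most $(2+\varepsilon)B$ or shown that $P_B$ is empty. The first outcome is trivial when $B$ is the total weight, and the second when $B=-1$. Binary search gives a value $B$ with the first outcome for $B$ and the second for $B-1$. This $B$ is at most the optimum. □

A matrix has the *Circular Ones Property* if its columns can be arranged on a circle so that the 1's of each row form one arc.

**Corollary 1.** *For every fixed $\varepsilon>0$, the following can be done in expected polynomial time.*

1. *Approximate the minimum weight of a column set whose deletion yields the Circular Ones Property within a factor of $2+\varepsilon$.*
2. *Given a matrix in which some good set has a fraction $1/2+\eta$ of the total weight, find a good set with a fraction of at least $2\eta-\varepsilon$.*

*Proof.* For the first part, try every column $v$, complement the rows containing $v$, and apply Theorem 5. A column set containing $v$ has the Circular Ones Property iff it is good in the complemented matrix [23]. In that matrix $v$ is a 0-column, so it can be added to any good set. The best of the $n$ results is therefore as required.

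For the second part, Theorem 5 deletes at most a fraction $(2+\varepsilon)(1/2-\eta)$ of the weight. □

## 7 Future Work

The exponent of our running time is $2^{O(\varepsilon^{-2}\log(1/\varepsilon))}$, so the algorithm settles the approximation threshold but is not practical. Can the dependence on $\varepsilon$ be moved out of the exponent, and can the factor 2 itself be attained? Randomness enters only through Theorem 2, and a deterministic version of that rounding would make the whole algorithm deterministic. Finally, we leave open whether the threshold is also 2 when rows, or both rows and columns, may be deleted.
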